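# Patient Q-Learners Learn to Commit, Retaliate and Collude

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Q-learners with memory collude in simulations, but existing proofs are local or confined to the prisoner's dilemma. We determine the long-run behavior of unmodified $\varepsilon$-greedy Q-learning, from every initial condition, in every finite irreducible stochastic game with slightly noisy payoffs. The result applies when the learners are patient and differ widely in patience and exploration. Play then concentrates on the backward-induction outcomes of a game in which the agents commit to policies one after another, the most patient first. In Bertrand competition with any number of firms, long memory and accurate monitoring, the market price is therefore the monopoly price almost all the time. The learned policies answer undercutting with a price war. Both conclusions survive the total variation penalty of Sivachandran and Paleja at every strength. The proof rests on a single-agent theorem: a patient Q-learner finds the best deterministic policy on its own state space, even when that state is not Markov.

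## 1 Introduction

When pricing software spread through German gasoline retailing, margins rose in duopolies where both stations adopted it [4]. The leading explanation comes from Calvano et al. [8], whose simulated Q-learners charge high prices and punish price cuts. Sivachandran and Paleja [18] ask which equilibrium object lies behind this behavior and how to dismantle it. They model it as a simple penal code [1] and propose an intervention, CURB, that penalizes retaliation. That learners arrive at such a code is an assumption of their analysis. Where Q-learners with memory actually arrive has remained open outside special cases.

We answer this question for patient learners with widely separated hyperparameters. The answer is an equilibrium of a commitment game, although no agent can commit or holds a model of its rivals. There are three contributions. **1)** We prove that a patient Q-learner in a partially observed environment spends almost all its time at an optimal deterministic policy (Theorem 1). **2)** We characterize the long-run play of $n$ such learners in general-sum games, from every initial condition (Theorem 2). **3)** We deduce that retaliatory collusion emerges, reaches the monopoly price in $n$-firm Bertrand markets, and survives every windowed penalty that exempts constant play (Theorem 3 and Corollary 1).

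## 2 Related Work

**Proofs of algorithmic collusion.** Ashkenazi-Golan et al. [2] prove a folk theorem for Q-learners initialized near an equilibrium. Bertrand et al. [6] treat the prisoner's dilemma with a shared table and optimistic initialization. The closest global result is by Liu, Xu and Zhao [15]. They give conditions under which two finite-precision Q-learners with one-period memory cooperate with positive limiting frequency in the prisoner's dilemma. Wang and Wu [19] obtain global selection of collusion for a different learning rule, based on belief testing. For memoryless learners, Banchio and Mantegazza [5] find collusive cycles in a fluid limit, while Xu and Zhao [20] prove that competition is selected when exploration vanishes at a fixed discount factor.

**Commitment and partial observation.** Commitment is known to benefit a pricing algorithm [7], a patient player with a reputation [10, 11], and a hand-designed strategy facing a Q-learner [14]. Separated time scales appear in [13], and determine who leads in [21]. Q-learning can fail under partial observation [17]. Eberhard et al. [9] recover an optimal reactive policy with a modified algorithm, under a structural condition on the environment.

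**Positioning.** To our knowledge, Theorem 2 is the first global characterization for unmodified Q-learners with memory in general games. It does not contain the result of [15], whose learners are identical. The proof uses two familiar intuitions: the values of unplayed actions go stale [3, 5], and an agent keeps a behavior that beats its aspiration level [12]. The main new step is a ratchet argument for the smallest entry of the Q-table.

## 3 Preliminaries

There are $n$ agents, a finite state space $S$, and finite action sets $A_i$ with $|A_i|\ge2$. Write $A=\prod_iA_i$. After joint action $a_t$, the next state is drawn from $P(\cdot\mid s_t,a_t)$. Agent $i$ receives $\tilde r_{i,t}+\xi_{i,t}$, where
$$\tilde r_{i,t}=r_i(s_t,a_t)-\psi_i(a_{t-W+1},\dots,a_t).$$
Here $\psi_i$ is an optional penalty computed from a window of fixed length $W$.

**Assumption 1 (Irreducibility).** There are $p>0$ and a strongly connected aperiodic directed graph on $S$ such that $P(s'\mid s,a)\ge p$ for every edge $s\to s'$ and every $a$.

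**Assumption 2 (Payoff Noise).** The shocks $\xi_{i,t}$ are independent and uniform on $[-\beta,\beta]$, where $\beta>0$ may be arbitrarily small.

We scale realized rewards into $[0,1]$. Agent $i$ holds a table $Q_i$ with arbitrary initial entries in $[0,1/(1-\delta_i)]$. Its greedy policy $\pi_{i,t}\in\Pi_i:=A_i^S$ breaks ties in a fixed order. With probability $\varepsilon_i\in(0,1/2]$ it explores uniformly, and otherwise it plays greedily. It updates only the entry it used:
$$Q_i(s_t,a_{i,t})\leftarrow(1-\alpha)Q_i(s_t,a_{i,t})+\alpha\Big[\tilde r_{i,t}+\xi_{i,t}+\delta_i\max_bQ_i(s_{t+1},b)\Big].\tag{1}$$
The learning rate $\alpha\in(0,1)$ is arbitrary and fixed.

**Separated regime.** A learner is *patient* if $0<1-\delta\le\exp(-\log^3(1/\varepsilon))$. A statement holds *in the separated regime* if it holds whenever all learners are patient and $\varepsilon_j\le\bar\varepsilon_j$ for every $j$. Each threshold $\bar\varepsilon_j>0$ may depend on the parameters $(\varepsilon_i,\delta_i)_{i>j}$. Thus agent 1 explores least and is the most patient.

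### 3.1 The Commitment Game

Let $Y_t=(s_t,a_{t-W+1},\dots,a_t,s_{t+1})$. An *outcome* is a joint law of a policy profile and $Y$. For a profile $\pi$, let $\mu_\pi$ be the stationary outcome when everyone follows $\pi$ without exploring. Define
$$w_t=1-\alpha\mathbf 1\{s_{t+1}=s_t\},\qquad U_i(\mu)=\frac{\mathbb E_\mu[w\,\tilde r_i]}{\mathbb E_\mu[w]}.$$
The weight $w$ is produced by the constant step size. The payoff $U_i$ differs from the plain average reward by at most $\alpha$.

**Definition 1 (Commitment Outcomes).** For a full profile $\pi$, put $\mathcal B(\pi)=\{\mu_\pi\}$. For $\sigma=(\pi_1,\dots,\pi_{j-1})$, the set $\mathcal B(\sigma)$ consists of all outcomes obtained in two steps:

1. Select one element of $\mathcal B(\sigma,\pi_j)$ for each $\pi_j\in\Pi_j$.
2. Mix among the selected elements that maximize $U_j$.

Put $\mathcal B=\mathcal B(\emptyset)$.

This is backward induction, with arbitrary tie-breaking, in the game where agents $1,\dots,n$ publicly choose policies in that order. If no agent is indifferent between two profiles, then $\mathcal B=\{\mu_\pi\}$ for a single profile $\pi$.

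### 3.2 Repeated Games and Penalties

A stage game $(r_i(a))_i$ is played with *memory $k$ and monitoring error $\nu>0$* as follows. The public signal $y_t$ equals $a_t$ with probability $1-\nu$ and is uniform on $A$ otherwise. The state is $s_t=(y_{t-k},\dots,y_{t-1})$. Assumption 1 holds with $p=\nu/|A|$.

A penalty is *admissible* if $\psi_i\ge0$, with $\psi_i=0$ whenever agent $i$'s own actions in the window are all equal. The penalty in Algorithm 1 of [18] is $\lambda$ times a total variation distance between conditional empirical distributions of those actions. Taking it to be zero when a conditioning class is empty, it is admissible for all $\lambda$ and $W$.

## 4 Finding the Best Policy via Patience

Consider one learner with observed state $s_t\in S$ and at least two actions. Its environment has a hidden state $z_t$ in an arbitrary measurable space, and $s_t$ is a function of $z_t$. Given $(z_t,a_t)$, a fixed kernel draws the reward $r_t\in[0,1]$ and the next hidden state. The hidden state may contain other learners' tables. We use three conditions.

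- **(E1)** There is a strongly connected graph on $S$ whose edges are taken with probability at least $p>0$, whatever the hidden state and action.
- **(E2)** Each deterministic policy $\pi$ on $S$ has a value $J(\pi)$, meaning that $\frac1m\mathbb E^\pi_z\sum_{t<m}w_t(r_t-J(\pi))\to0$ uniformly in the initial hidden state $z$.
- **(E3)** Given $(z_t,a_t,s_{t+1})$, the reward has a uniformly bounded density.

Condition (E2) holds in any finite partially observed decision process in which each such policy has one recurrent class. Put $J^*=\max_\pi J(\pi)$.

**Theorem 1 (Patience Selects the Best Policy).** *Assume (E1) and (E2), and let $\eta>0$. For every patient learner with sufficiently small $\varepsilon$, the following hold from every initial condition.*

*(a)* $\ \liminf_N\frac1N\sum_{t<N}\mathbb E[w_t(r_t-J^*)]\ge-\eta$.

*(b) If (E3) also holds, then* $\ \limsup_N\frac1N\sum_{t<N}\mathbb P\big(J(\pi_t)<J^*\text{ or }\pi_{t+1}\ne\pi_t\big)\le\eta$.

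*Proof sketch.* The smallest entry of the table can fall only when the table is nearly flat, apart from very rare events. From a flat table, a short burst of exploration makes an optimal policy greedy. If the entries are below $J^*/(1-\delta)$, that policy's entries then rise faster than exploration can refresh the others. The policy locks in for so long that the expected rise exceeds the loss from all failed attempts. So the table ratchets up to $J^*/(1-\delta)$. At that level no policy can raise it appreciably, so no worse policy can be used often. Appendix A contains the full proof.

## 5 Collusion via Sequential Commitment

### 5.1 Long-Run Play

**Theorem 2 (Main Theorem).** *Under Assumptions 1 and 2, the empirical distribution of $(\pi_t,Y_t)$ converges almost surely to an outcome that does not depend on the initial condition. For every $\eta>0$, in the separated regime, this outcome is within total variation distance $\eta$ of $\mathcal B$.*

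*Proof sketch.* Freeze agents $1,\dots,j-1$. A coupling shows that the other agents form an environment for agent $j$ that satisfies (E1)–(E3). The value of a policy in this environment includes the adaptation of agents $j+1,\dots,n$ to it. Theorem 1 therefore performs one step of backward induction. Appendix B contains the full proof.

### 5.2 Guarantees for Repeated Games

Call a payoff vector *feasible* if it lies in the convex hull of the stage payoffs.

**Theorem 3 (The First Agent Extracts the Surplus).** *Fix a stage game and admissible penalties. Let $a_1^{\mathrm p}\in A_1$, and let $v$ be feasible with*
$$v_j>\max_{a_{-1}}r_j(a_1^{\mathrm p},a_{-1})\qquad\text{for all }j\ge2.$$
*For every $\eta>0$ there are $\bar k$ and $\bar\nu>0$ such that, for $k\ge\bar k$ and $\nu\le\bar\nu$, every $\mu\in\mathcal B$ satisfies $U_1(\mu)\ge v_1-\eta$.*

*Proof sketch.* Agent 1 can commit to a script that begins with a block of $a_1^{\mathrm p}$ and then implements $v$ for much longer. A deviation restarts the script. By backward induction, every later agent keeps deviations rare. Appendix C contains the full proof, along with those for the next section.

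## 6 Results for Oligopoly

Consider $n\ge2$ Bertrand firms with zero cost and a finite grid of nonnegative prices. The lowest price $x$ earns the industry profit $\mathcal P(x)=x\cdot\mathrm{demand}(x)$, split equally on ties. Assume that $\mathcal P$ has a unique maximizer $x^M$ on the grid. Assume also that the grid contains $0$, a price above $x^M$, and a price $x'<x^M$ with $\mathcal P(x')>0$.

**Corollary 1 (Monopoly Prices and Retaliation).** *Fix any admissible penalties, possibly zero, and $\eta>0$. For all large $k$ and small $\nu$, in the separated regime, the following hold almost surely from every initial condition, in a long-run fraction at least $1-\eta$ of periods.*

*(a) The market price is $x^M$.*

*(b) The current greedy policies retaliate. If they are frozen and firm $n$ is forced to post $x'$ forever, then some rival prices below $x'$ with long-run frequency at least $1-\eta$.*

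Part (b) is a sustained version of the forced-defection test in [8, 18]. The corollary does not contradict the theorem of [18], which concerns fixed points that implement penal codes under an exact total variation penalty. It shows that the windowed penalty alone cannot guarantee competition.

**Corollary 2 (Efficiency in Every Two-Player Game).** *Let $n=2$, with no penalties, and let $\eta>0$. For all large $k$, small $\nu$ and $\mu\in\mathcal B$, no feasible $v$ has both $v_1>U_1(\mu)+\eta$ and $v_2>U_2(\mu)$.*

One period of memory often suffices for collusion. For $n=2$, fix a profile $a^*$ and an action $a_1^{\mathrm p}$. Put
$$u_R=r_2(a^*),\quad u_T=\max_br_2(a_1^*,b),\quad u_S=r_2(a_1^{\mathrm p},a_2^*),\quad u_P=\max_br_2(a_1^{\mathrm p},b).$$

**Proposition 1 (One-Period Memory).** *Suppose that $u_R>u_S$ and*
$$\delta^*:=\frac{\max(u_T-u_R,\;u_P-u_S)}{u_R-u_S}<1.$$

*(a) With $k=1$ and any fixed admissible penalties, every $\mu\in\mathcal B$ has $U_1(\mu)\ge r_1(a^*)-O(\nu)$.*

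*(b) Remove the penalties and both kinds of noise. Let agent 1 observe the rival's last action and agent 2 the last joint action. Suppose each $r_2(a_1,\cdot)$ is injective. Fix any $\varepsilon_2$, and any $\delta_2\in(\delta^*,1)$ outside a finite set. Then Theorem 1(a) applies to agent 1, with $J^*\ge r_1(a^*)-2\varepsilon_2/(1-\alpha)$.*

In the baseline logit duopoly of [8], let $a^*$ be the grid point nearest the monopoly prices and let $a_1^{\mathrm p}$ be the lowest price. Then $(u_R,u_T,u_S,u_P)\approx(0.337,0.414,0.101,0.204)$, so $\delta^*\approx0.44$. The guarantee for firm 1 is about $0.337$, its share of monopoly profit, against a Nash profit of about $0.223$.

## 7 Discussion & Conclusion

In a penal code, each punishment must be in the punisher's interest when it is carried out. Our characterization imposes no such requirement. The most patient learner keeps a threatening policy because the policy as a whole pays once its rivals have adapted. Its threats are rarely executed, so a windowed penalty on them costs almost nothing.

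**Limitations.** The separated regime is an iterated limit. Our proof needs extreme gaps between agents and gives no practical bound on the convergence time. Identical learners and decaying exploration, as simulated in [8], are not covered. Theorem 2 needs some noise, although any amount suffices. The collusion in Corollary 1 is lopsided, since firm 1 takes almost all the profit. We do not analyze CURB's second component, belief injection. That component refreshes unplayed entries, whose staleness drives our proof.

**Conclusion.** Patient, heterogeneous Q-learners behave in the long run as if they could commit in sequence. In Bertrand markets this yields monopoly prices backed by learned retaliation, for any number of firms and any initialization.

## Appendix A: Proof of Theorem 1

Fix $\eta\in(0,1/4)$ and a policy $\pi^*$ with $J(\pi^*)=J^*$. Let $K$ be the number of actions and $\mathcal F_t$ the history before the choice at time $t$. Positive constants $c,C$ may change between lines. They depend only on the environment, $\alpha$ and $\eta$. Throughout, $\varepsilon$ is sufficiently small. Put
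$$\Lambda=\log(1/\varepsilon),\qquad b=\lceil\varepsilon^{-1/2}\rceil,\qquad T=\lceil e^{\Lambda^{3/2}}\rceil.$$
Patience says that $1-\delta\le e^{-\Lambda^3}$.

Let $\langle X\rangle$ be the limit of $\frac1N\sum_{t<N}\mathbb EX_t$ along an arbitrary fixed free ultrafilter. This average is linear, monotone and shift invariant. In particular, the increments of a bounded process average to zero. Bounds valid for every ultrafilter give the stated bounds on $\liminf$ and $\limsup$.

### A.1 The spread of the table

Write $V_t(s)=\max_aQ_t(s,a)$. Let $M_t$ and $\ell_t$ be the largest and smallest entries, and put
$$R_t=M_t-\ell_t,\qquad D_t=M_t-\min_sV_t(s).$$
The update reads
$$Q_{t+1}(s_t,a_t)=(1-\alpha)Q_t(s_t,a_t)+\alpha\big(V_t(s_{t+1})+x_t\big),$$
where $x_t=r_t-(1-\delta)V_t(s_{t+1})\in[-1,1]$. So in one step $M$ rises by at most 1, while $\ell$ and $\min V$ fall by at most 1. A fall in $\ell$ requires $V_t(s_{t+1})<\ell_t+1$. Hence
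$$\ell_{t+1}<\ell_t\quad\Longrightarrow\quad R_t<D_t+1.\tag{2}$$

**Lemma 1.** *There are constants $L$ and $\rho<1$ such that:*

*(a) $\mathbb P(R_{t+L}\le\rho R_t+2L\mid\mathcal F_t)\ge\varepsilon^C$.*

*(b) $\mathbb E[R_{t+m}\mid\mathcal F_t]\le R_t+\varepsilon^{-C}$ for all $m$, and $\langle R\rangle\le\varepsilon^{-C}$.*

*(c) $\mathbb E[e^{cD_{t+m}}\mid\mathcal F_t]\le Ce^{cD_t}$ for all $m$, and $\langle e^{cD}\rangle\le C$.*

*Proof.* Fix a closed walk through all states in the graph of (E1), and call it a tour. Let $L$ be the length of $|S|+K$ tours. With probability at least $(p\varepsilon/K)^L$, the state follows these tours from its current position and the learner uses its $i$th action throughout tour $|S|+i$, for each $i\le K$.

Put $\theta=\min(\alpha,1-\alpha)$. At time $t+m$, measure each entry's height above $\ell_t-m$. Heights are nonnegative. Call an entry *marked* if its height is at least $\theta^mR_t$, and call a state marked if it has a marked entry. Initially the largest entry is marked. Marks persist, and an entry updated on a transition into a marked state becomes marked.

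While unmarked states remain, each tour contains a transition from an unmarked state to a marked one. So $|S|$ tours mark all states, and the last $K$ tours mark all entries. Since $M_{t+L}\le M_t+L$, this proves (a) with $\rho=1-\theta^L$.

The spread grows by at most 2 per step. Thus $\mathbb E[R_{t+L}\mid\mathcal F_t]\le(1-\varepsilon^C)R_t+2L$, which gives (b).

For (c), a greedy step satisfies
$$V_{t+1}(s_t)\ge(1-\alpha)V_t(s_t)+\alpha\big(V_t(s_{t+1})-1\big).$$
With probability at least $p_0=(p/2)^L$, the tours occur with no exploration. The marking argument applied to $V$ then gives $D_{t+L}\le\rho D_t+2L$. For small $c$,
$$\mathbb E[e^{cD_{t+L}}\mid\mathcal F_t]\le e^{2cL}\big[(1-p_0)e^{cD_t}+p_0e^{c\rho D_t}\big]\le(1-p_0/4)e^{cD_t}+C.$$
Iterating proves (c). ∎

### A.2 Runs of a fixed policy

Put $q_t=\min_sQ_t(s,\pi^*(s))$.

**Lemma 2.** *Under any nonanticipating choice of actions, there are random variables $Z_u\ge0$ with $\mathbb P(Z_u>x\mid\mathcal F_u)\le Ce^{-cx}$ such that the following hold for all $u\le u'$.*

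*(a) If the actions follow $\pi^*$ and $(1-\delta)M\le J^*-\eta$ on $[u,u')$, then*
$$q_{u'}\ge q_u+c(u'-u)-Z_u.$$

*(b) Suppose the greedy policy is constant on $[u,u']$. If there is no exploration and $(1-\delta)\ell\ge J^*-4\eta$ on $[u,u')$, then*
$$M_{u'}\le M_u+5\eta(u'-u)+Z_u.$$

*Proof.* Take $u=0$, and first let a policy $\pi$ be played forever. For a number $\zeta$, put $X_0=0\in\mathbb R^S$ and update only the current coordinate:
$$X_{t+1}(s_t)=(1-\alpha)X_t(s_t)+\alpha\big(X_t(s_{t+1})+r_t-\zeta\big).$$
Checking the cases $s_{t+1}=s_t$ and $s_{t+1}\ne s_t$ gives
$$\sum_sX_m(s)-\alpha X_m(s_m)=\alpha\sum_{t<m}w_t(r_t-\zeta).\tag{3}$$
The left side, divided by $|S|-\alpha$, is a convex combination of the coordinates of $X_m$. Also $\alpha w_t\le|S|-\alpha$. For $|\zeta|\le1$, the proof of Lemma 1(c) shows that $\max X_m-\min X_m$ has a uniformly bounded exponential moment.

For any $\gamma>0$, (E2) provides a block length over which the conditional mean of $\sum w_t(r_t-J(\pi))$ is at most $\gamma/2$ per step in absolute value. Azuma's inequality over these blocks gives
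$$\mathbb P\Big(\Big|\sum_{t<m}w_t(r_t-J(\pi))\Big|>\gamma m+x\Big)\le C_\gamma e^{-c_\gamma(m+x)}.$$
Take $\gamma$ small, use (3), and sum the failure probabilities over $m$. We obtain a variable $Z$ with an exponential tail such that, for all $m$:

- $\min X_m\ge cm-Z$, when $\pi=\pi^*$ and $\zeta=J^*-\eta$;
- $\max X_m\le5\eta m+Z$, when $\pi$ is arbitrary and $\zeta=J^*-4\eta$.

The actual process can be coupled with the $\pi$-process until its first action that disagrees with $\pi$. Let $Z_0$ be the least nonnegative number for which these bounds hold up to that time, for each of the finitely many policies. It has an exponential tail.

Finally, the recursion is monotone. By induction, $Q_m(s,\pi^*(s))\ge q_0+X_m(s)$ in case (a), and $V_m(s)\le M_0+X_m(s)$ in case (b). ∎

### A.3 Entering and keeping a lock-in

Define the margin
$$G_t=q_t-\max\{Q_t(s,a):s\in S,\ a\ne\pi^*(s)\}.$$
If $G_t>0$, then $\pi_t=\pi^*$. Fix $C_0>0$ with $\mathbb P(Z_u>C_0\mid\mathcal F_u)\le1/4$.

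Call $t$ *low* if $(1-\delta)(M_t+T)\le J^*-\eta$. The level condition in Lemma 2(a) then holds for the next $T$ steps. Call $t$ *primed* if $G_t>C_0$ and $R_t\le C_1$, where $C_1$ is chosen in the next proof.

**Lemma 3.** *For $2\le x\le\sqrt T$ there is an integer $m(x)\le C\log x$ with the following property. If $t$ is low and $R_t\le x$, then $t+m(x)$ is primed with conditional probability at least $\varepsilon^{C\log x}$.*

*Proof.* Apply Lemma 1(a) a fixed number $O(\log x)$ of times in succession. This reduces the spread to at most $\bar R=1+2L/(1-\rho)$.

Choose $m_0$ with $cm_0>\bar R+2C_0$, where $c$ is the constant in Lemma 2(a). Require the learner to explore and draw the action of $\pi^*$ at each of the next $m_0$ steps. Each draw has conditional probability exactly $\varepsilon/K$. So, given this event, the environment evolves as under $\pi^*$.

With probability at least $3/4$, $q$ then rises by at least $cm_0-C_0$. The other entries do not change, so the margin exceeds $C_0$. The spread is at most $C_1:=\bar R+2m_0$. ∎

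**Lemma 4.** *If $t$ is low and primed, then with conditional probability at least $1/2$,*
$$G_u\ge\varepsilon^{-1/4}\ \text{ for all }u\in[t+b,t+T],\qquad\text{and}\qquad\ell_{t+T}\ge\ell_t+cT.$$

*Proof.* Put $h=\lceil\Lambda^{3/4}\rceil$ and $b'=(b+1)(h+1)$. Consider four events.

1. $Z_t\le C_0$, and there is no exploration in $[t,t+b)$.
2. $D_u\le\Lambda^2$ and $Z_u\le\Lambda^2$ throughout $[t,t+T]$.
3. Every subinterval of $[t,t+T]$ of length $b'$ has at most $h$ explorations.
4. $R_{t+T}\le\sqrt T$.

By Lemmas 1 and 2, their failure probabilities are at most $1/4+b\varepsilon$, $CTe^{-c\Lambda^2}$, $T(b'\varepsilon)^{h+1}$ and $\varepsilon^{-C}/\sqrt T$. The sum is $1/4+o(1)$. Assume that all four hold.

We show by induction that $G_u>0$ on $[t,t+T]$. For $u\le t+b$, this follows from event 1 and Lemma 2(a).

Now let $u\ge t+b$, and suppose $G>0$ on $[t,u)$. There is an exploration-free interval of length $b$ in $[t,u)$ that is followed by at most $h$ explorations before $u$. If $u-t\le b'$, take $[t,t+b)$. Otherwise apply event 3 and the pigeonhole principle to the last $b'$ steps.

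At the end of that interval, $G\ge cb-\Lambda^2$. Each later exploration-free stretch lowers $G$ by at most $\Lambda^2$. At an exploring step we have $q=\min V$, so the update target lies in $[q-1,\,q+D+1]$. The new margin is therefore at least $(1-\alpha)G-\Lambda^2-1$. Since $(1-\alpha)^h=\varepsilon^{o(1)}$,
$$G_u\ge(1-\alpha)^h(cb-\Lambda^2)-(2h+1)(\Lambda^2+1)\ge\varepsilon^{-1/4}.$$
This completes the induction and proves the first claim.

There are at most $T/b+h$ explorations in $[t,t+T)$, and each lowers $q$ by at most 1. Summing Lemma 2(a) over the stretches between them gives $q_{t+T}\ge q_t+cT-o(T)$. Event 4 gives the second claim. ∎

### A.4 The ratchet

Put $g_t=\big(J^*-2\eta-(1-\delta)\ell_t\big)_+\in[0,1]$.

**Lemma 5.** $\langle g\rangle\le2\varepsilon$.

*Proof.* Write $\mathrm{negl}$ for any quantity that is $O(e^{-c\Lambda^3})$. This class contains $1-\delta$ and is closed under multiplication by $e^{C\Lambda^{5/2}}$. Put $I=\langle g\,\mathbf 1_{\text{primed}}\rangle$.

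*Entry.* If $g_t>0$ and $R_t\le\sqrt T$, then $t$ is low. The process $g$ is bounded and rises by at most $1-\delta$ per step, so $\langle|g_{t+m}-g_t|\rangle\le2m(1-\delta)$. Lemma 3 and shift invariance give
$$I\ge\varepsilon^{C\log x}\,\langle g\,\mathbf 1\{R\le x\}\rangle-\mathrm{negl},\qquad 2\le x\le\sqrt T.\tag{4}$$

Let $F_t=g_t^2/(2(1-\delta))$. It is bounded, so its average upward and downward movements have a common value $\Gamma$.

*Upward movement.* $F$ rises only when $\ell$ falls, and then by at most $g_t+1-\delta$. By (2), Lemma 1(c), and (4) with $x=\Lambda^3$,
$$\Gamma\le\langle g\,\mathbf 1\{R\le\Lambda^3\}\rangle+\mathrm{negl}\le e^{C\Lambda\log\Lambda}I+\mathrm{negl}.\tag{5}$$

*Downward movement.* Call $t$ *successful* if $g_t>0$, $t$ is primed, and the conclusion of Lemma 4 holds. Then
$$F_t-F_{t+T}\ge cTg_t-C(1-\delta)T^2.$$
No time in $[t+b,t+T]$ is primed, because there $R\ge G\ge\varepsilon^{-1/4}>C_1$. So each step lies in at most $b$ intervals $[t,t+T)$ with $t$ successful. Hence
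$$b\,\Gamma\ge\tfrac12cT\,I-\mathrm{negl}.\tag{6}$$

Since $T/b\gg e^{C\Lambda\log\Lambda}$, inequalities (5) and (6) force $I=\mathrm{negl}$. Now (4) with $x=\sqrt T$ gives $\langle g\,\mathbf 1\{R\le\sqrt T\}\rangle=\mathrm{negl}$. Finally, $\langle\mathbf 1\{R>\sqrt T\}\rangle\le\varepsilon$ by Lemma 1(b). ∎

### A.5 From values to behavior

At a step without exploration, put $\kappa_t=V_{t+1}(s_t)-Q_{t+1}(s_t,a_t)$. At other steps put $\kappa_t=0$. Then $0\le\kappa_t\le D_t+1$.

**Lemma 6.** $\langle\kappa\rangle\le6|S|K\eta$.

*Proof.* Fix $m$. Call the block $[t,t+m)$ *regular* if it has no exploration and $g_t\le\eta$. By Lemma 5, irregular blocks have average probability $\omega\le m\varepsilon+2\varepsilon/\eta$. On a regular block, $(1-\delta)\ell\ge J^*-4\eta$.

Let $E_t=\max D_u+\max Z_u$, with both maxima over $u\in[t,t+m]$. Bounded second moments give $\langle E\rangle\le C\sqrt m$. We claim that on a regular block,
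$$M_{t+m}\le M_u+5\eta m+E_t\qquad\text{for all }u\in[t,t+m].\tag{7}$$

If the greedy policy does not change after $u$, this is Lemma 2(b). Otherwise let $u'\in(u,t+m]$ be the last time with $\pi_{u'}\ne\pi_{u'-1}$. A greedy update never increases the second-largest entry of a row, an observation also used in [15, Lemma 2]. The row that switched at $u'$ has its former second-largest entry as its maximum, and that entry is at most $M_u$. So $M_{u'}\le M_u+D_{u'}$. Applying Lemma 2(b) from $u'$ proves (7).

Let $y=\min_{u\in[t,t+m]}\min_sV_u(s)-1$, and put
$$\Theta_u=\sum_{s,a}(Q_u(s,a)-y)_+-\sum_s(V_u(s)-y)\ge0.$$
At each step of a regular block, the updated entry is at least $y$ before and after the update. Thus $\Theta_{u+1}=\Theta_u-\kappa_u$. With (7), this gives
$$\sum_{u=t}^{t+m-1}\kappa_u\le|S|K(M_t-y)\le|S|K\big(M_t-M_{t+m}+5\eta m+2E_t+1\big).$$

The difference $M_t-M_{t+m}$ averages to zero and is at least $-m$. So its contribution on regular blocks is at most $m\omega$. By Cauchy–Schwarz, irregular blocks contribute at most $Cm\sqrt\omega$ to the average of $\sum\kappa_u$. Therefore
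$$\langle\kappa\rangle\le5|S|K\eta+C/\sqrt m+C\sqrt\omega.$$
Take $m$ large and then $\varepsilon$ small. ∎

**Proof of Theorem 1(a).** Put $\Phi_t=\sum_sV_t(s)-\alpha V_t(s_t)$. At a step without exploration, the calculation behind (3) gives
$$\Phi_{t+1}-\Phi_t=w_t(\alpha x_t+\kappa_t).$$
At an exploring step, $|\Phi_{t+1}-\Phi_t|\le2(D_t+1)$. Averaging yields $\alpha\langle wx\rangle\ge-\langle\kappa\rangle-C\varepsilon$. Also $x_t\le r_t-J^*+2\eta+g_t$. By Lemmas 5 and 6,
$$\langle w(r-J^*)\rangle\ge-\big(2+6|S|K/\alpha\big)\eta-C\varepsilon.$$
Since $\eta$ was arbitrary, (a) follows. ∎

**Proof of Theorem 1(b).** Let $B$ bound the density in (E3). Suppose the policy switches at a greedy step with $\kappa_t\le\sqrt\eta$. Then the updated entry lands in a predetermined interval of length $\sqrt\eta$, which has conditional probability at most $B\sqrt\eta/\alpha$. By Lemma 6 and Markov's inequality,
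$$\langle\mathbf 1\{\pi_{t+1}\ne\pi_t\}\rangle\le\varepsilon+\big(B/\alpha+6|S|K\big)\sqrt\eta.$$
So the switching frequency tends to zero with $\varepsilon$.

On a window $[t,t+m)$, couple the process with the one that follows $\pi_t$ throughout. They agree unless the learner explores or switches. By (E2), letting $\varepsilon\to0$ and then $m\to\infty$ gives $\langle w(r-J(\pi_t))\rangle\to0$. Hence, by (a),
$$(1-\alpha)\langle J^*-J(\pi_t)\rangle\le\langle w(r-J(\pi_t))\rangle-\langle w(r-J^*)\rangle\le o(1).$$
There are finitely many policies, so $\langle\mathbf 1\{J(\pi_t)<J^*\}\rangle\to0$. ∎

## Appendix B: Proof of Theorem 2

For $\sigma=(\pi_1,\dots,\pi_{j-1})$, the *$\sigma$-system* is the process in which agents before $j$ follow $\sigma$ without exploring and the others learn by (1). It is a Markov chain on the state, the recent actions and the learners' tables.

We use a standard fact [16, Chapters 16–17]. Suppose that any two initial conditions of a Markov chain can be coupled to agree at a fixed time, with probability bounded below. Then the chain has a unique invariant law and converges to it geometrically in total variation, uniformly in the initial condition. The strong law for bounded functions also holds from every initial condition.

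**Lemma 7.** *Every $\sigma$-system admits such a coupling.*

*Proof.* By Assumption 1, two copies reach a common state at a fixed time with probability bounded below. From there, any prescribed finite walk in the graph, with any prescribed actions of the learners, has probability bounded below in both copies. We can therefore couple them to follow it together. The frozen agents then act identically. After $W$ steps the action windows agree.

Call a prescribed sequence a *cover* if it updates every entry of every learner. Use equal shocks in the two copies. If agent $i$'s tables differ by at most $d$ in sup norm, then an updated entry differs by at most $(1-\alpha+\alpha\delta_i)d$. So a fixed number of covers brings all differences below $\alpha\beta$.

Run one more cover. At each update, shifting one copy's shock by at most $\beta$ makes the two new entries equal. Two uniform shocks can be coupled to have this difference with probability at least $1/2$. If all these couplings succeed, the tables agree at the end of the cover. ∎

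Let $\mu_\sigma$ be the stationary outcome of the $\sigma$-system, recording frozen and greedy policies. Lemma 7 with $\sigma=\emptyset$ proves the first sentence of the theorem.

We prove the following by downward induction on $j$. For every $\eta>0$, in the separated regime for agents $j,\dots,n$, each $\mu_\sigma$ with $\sigma$ of length $j-1$ is within $\eta$ of $\mathcal B(\sigma)$. For $j=n+1$ this is the definition.

For a tuple of outcomes indexed by $\Pi_j$, let $\mathcal M$ be the convex hull of its $U_j$-maximizers. The function $U_j$ is continuous, so the correspondence $\mathcal M$ has a closed graph on a compact space. In particular, all the sets $\mathcal B(\sigma)$ are compact. There is also $\eta'>0$ with the following property: if each component of a tuple is within $\eta'$ of $\mathcal B(\sigma,\pi_j)$, then its $\mathcal M$ lies within $\eta/2$ of $\mathcal B(\sigma)$. Fix parameters for agents $j+1,\dots,n$ that achieve accuracy $\eta'$.

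Now view the $\sigma$-system from agent $j$'s position. Assumptions 1 and 2 give (E1) and (E3). Lemma 7 for the $(\sigma,\pi_j)$-system gives (E2), with
$$J(\pi_j)=U_j(\mu_{\sigma,\pi_j}).$$
By Theorem 1(b), the stationary probability that agent $j$ switches or holds a non-maximizing policy tends to zero with $\varepsilon_j$.

Start the $\sigma$-system in its stationary law. Over $m$ steps, couple it with a copy in which agent $j$ is frozen at its initial greedy policy. For fixed $m$, the copies agree with probability tending to one as $\varepsilon_j\to0$. By Lemma 7, the frozen copy's expected empirical outcome is within $C/m$ of
$$\sum_{\pi_j}\mu_\sigma(\pi_j)\,\mu_{\sigma,\pi_j},$$
where $C$ does not depend on $(\varepsilon_j,\delta_j)$. Take $m$ large and then $\varepsilon_j$ small. Then $\mu_\sigma$ is within $\eta/2$ of $\mathcal M\big((\mu_{\sigma,\pi_j})_{\pi_j}\big)$, and so within $\eta$ of $\mathcal B(\sigma)$. There are finitely many $\sigma$, which completes the induction. ∎

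## Appendix C: Proofs for Repeated Games

### C.1 Proof of Theorem 3

Here $c,C$ depend only on the stage game, $v$, $\alpha$ and the penalties.

**The script.** For large $N$, choose a word of $N$ joint actions made of at most $|A|$ constant runs, with average payoff $v'$ within $C/N$ of $v$. For $j\ge2$, $v'_j$ then exceeds every $r_j(a_1^{\mathrm p},\cdot)$ by at least $c$. Fix a joint action $a^{\mathrm p}$ with first coordinate $a_1^{\mathrm p}$. The word contains a symbol other than $a^{\mathrm p}$, and we order its runs so that it starts with one.

Put $H=N^2+N$ and take $k>H+1$. The script $e_0\cdots e_{k-1}$ consists of $H$ copies of $a^{\mathrm p}$ followed by repetitions of the word. Let the counter $d_t$ be the largest $d\le k-1$ such that $s_t$ ends with $e_0\cdots e_{d-1}$. Agent $i$'s *script policy* plays coordinate $i$ of $e_{d_t}$.

Call period $t$ *good* if $d_t\ge H$ and $y_t=e_{d_t}$, and *bad* otherwise. Call it an *exit* if $d_t\ge H$ and $d_{t+1}\le N$. The counter rises by at most one per period. When $d_t\ge H$, one of three things happens:

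1. The period is good and the counter rises.
2. We have $d_t=H$ and $y_t=a^{\mathrm p}$, and the counter stays at $H$.
3. The period is an exit.

To see this, suppose neither of the first two cases holds, and consider the string $e_0\cdots e_{d_t-1}y_t$. A new match must be a proper suffix of it. Outside the initial block, runs of $a^{\mathrm p}$ have length at most $N$. So a match longer than $N$ would begin strictly inside that block. It would then reach a different symbol after fewer than $H$ copies of $a^{\mathrm p}$, which is impossible.

**Payoff bounds.** Suppose agent 1 uses its script policy and the others use arbitrary policies. Let $f$ be the stationary frequency of bad periods.

Each exit is followed by at least $N^2$ periods with counter below $H$. So exits have frequency at most $f/N^2$. Each maximal run of good periods spells an initial segment of the repeated word, and its last period or the next one is an exit. The sum of $r_i(y_t)-v'_i$ over such a run is $O(N)$. These runs therefore contribute $O(f/N)$ per period. In a good period $w_t=1$, because $s_{t+1}$ contains two different symbols.

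In a bad period that has a correct signal and is not an exit, agent 1 plays $a_1^{\mathrm p}$. Penalties are nonnegative. So, for large $N$,
$$\mathbb E[w(\tilde r_j-v'_j)]\le-cf+C\nu\qquad(j\ge2).\tag{8}$$
The joint action changes with frequency at most $C(f+\nu+1/N)$, and a penalty requires a change within the window. So
$$\mathbb E[w(\tilde r_i-v'_i)]\ge-C(f+\nu+1/N)\qquad(i\ge1).\tag{9}$$
Both inequalities are linear in the outcome, so they extend to mixtures. Since $\mathbb Ew\in[1-\alpha,1]$, they also hold with $U_i-v'_i$ on the left, after changing constants.

**Backward induction.** Let $\sigma^j$ consist of the script policies of agents $1,\dots,j$. Let $f_j$ be the largest value of $f$ on $\mathcal B(\sigma^j)$.

If everyone follows the script, a bad period either has a wrong signal or comes within $H$ periods after a wrong signal or a completion of the script. So
$$f_n\le(H+1)\nu+H/(k-H).$$
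Choose $\bar k$ and $\bar\nu$ so that $f_n\le1/N$ and $\nu\le1/N$.

Let $j\ge2$ and $\mu\in\mathcal B(\sigma^{j-1})$. Agent $j$ could choose its script policy, so (9) gives $U_j(\mu)\ge v'_j-C(f_j+1/N)$. Comparing with (8) gives $f_{j-1}\le C(f_j+1/N)$. Hence $f_1\le C/N$.

Agent 1 can also choose its script policy. By (9), every $\mu\in\mathcal B$ has $U_1(\mu)\ge v_1-C/N$. Take $N$ large. ∎

### C.2 Proof of Corollary 1

The price $a_1^{\mathrm p}=0$ holds every rival to zero profit. Take the profile in which firm 1 posts $x^M$ and its rivals post a higher price. Mix it with a small weight on the profile in which all firms post $x^M$. For any $\gamma>0$, large $k$ and small $\nu$, Theorem 3 then gives $U_1(\mu)\ge\mathcal P(x^M)-\gamma$ on $\mathcal B$.

Since $w\ge1-\alpha$, penalties are nonnegative and $r_1\le\mathcal P(x^M)$,
$$\mathbb E_\mu\big[\mathcal P(x^M)-r_1\big]\le\gamma/(1-\alpha).$$
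Industry profit is at least $r_1$, so the market price differs from $x^M$ with probability $O(\gamma)$. Also $r_n\le\mathcal P(x^M)-r_1$, so $\mathbb E_\mu r_n=O(\gamma)$.

The outcome $\mu$ is a mixture of outcomes $\mu_\pi$ in which $\pi_n$ maximizes $U_n$ against $\pi_{-n}$. Let $\phi(\pi)$ be the frequency with which no rival prices below $x'$ when firm $n$ always posts $x'$. That constant policy pays no penalty. Therefore
$$\frac{(1-\alpha)\,\mathcal P(x')}{n}\,\phi(\pi)\le U_n(\mu_\pi)\le\frac{\mathbb E_{\mu_\pi}r_n}{1-\alpha}.$$
It follows that $\mathbb E_\mu\phi=O(\gamma)$, and so $\mu(\phi>\eta)=O(\gamma/\eta)$. Take $\gamma$ small and apply Theorem 2 with accuracy $\eta/2$. ∎

### C.3 Proof of Corollary 2

Let $\underline v=\min_{a_1}\max_{a_2}r_2(a)$, attained at $a_1^{\mathrm p}$. Agent 2 can play a stage best reply to $\pi_1(s)$ in each state. So $U_2\ge\underline v$ on $\mathcal B$.

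If no feasible $v$ has $v_2>\underline v$, there is nothing more to prove. Otherwise choose such a $v$ whose first coordinate is within $\eta/2$ of the supremum over these vectors. Apply Theorem 3 with accuracy $\eta/2$. ∎

### C.4 Proof of Proposition 1

Let *tit-for-tat* be the policy of agent 1 that plays $a_1^*$ if the rival's last observed action is $a_2^*$, and $a_1^{\mathrm p}$ otherwise.

**(a)** The condition $\delta^*<1$ says that $u_T+u_S<2u_R$ and $u_P<u_R$. Against tit-for-tat, let $f$ be the frequency of $a_2\ne a_2^*$. Departures from $a_2^*$ and returns to it have a common frequency $e$. Both have weight 1 when the current and previous signals are correct. Hence
$$\mathbb E[w(\tilde r_2-u_R)]\le e(u_T+u_S-2u_R)-(1-\alpha)(f-e)(u_R-u_P)+C\nu\le-cf+C\nu.$$
Always playing $a_2^*$ earns $u_R-O(\nu)$, so every best reply has $f=O(\nu)$. The whole action window then equals $a^*$ with probability $1-O(\nu)$. Thus tit-for-tat secures $r_1(a^*)-O(\nu)$ for agent 1.

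**(b)** Agent 2's exploration gives (E1) on the complete graph. Fix agent 1's policy $\pi:A_2\to A_1$. After one step, agent 2 faces a deterministic decision process on the state set $\pi(A_2)\times A_2$. Let $Q^*$ be its optimal table.

With probability bounded below, exploration updates all entries on this set within a fixed time. Each such cover contracts the distance to $Q^*$ by the factor $1-\alpha+\alpha\delta_2$, and this distance never increases.

Each $Q^*(s,b)$ equals one of finitely many rational functions of $\delta_2$, indexed by the continuation policy. At $\delta_2=0$, all of these equal the immediate payoff of $b$. By injectivity, $Q^*$ has no ties within a row outside a finite set of discount factors. Exclude these values for every $\pi$.

Agent 2's greedy policy on this state set is then constant after a time with uniformly bounded mean. Subsequent play is an irreducible finite Markov chain. This gives (E2).

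Against tit-for-tat, the one-step deviation conditions for always playing $a_2^*$ follow from
$$u_T-u_R<\delta_2(u_R-u_S),\qquad u_P-u_S<\delta_2(u_R-u_S).$$
Both hold because $\delta_2>\delta^*$. So $a^*$ is played with frequency at least $1-2\varepsilon_2$. Rewards lie in $[0,1]$ and $w\ge1-\alpha$, which gives $J^*\ge r_1(a^*)-2\varepsilon_2/(1-\alpha)$. ∎
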